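# Sharp Consensus Thresholds for Norm-Penalized Decentralized Composite Optimization Under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-penalized decentralized algorithms, such as *Prox-DBRO-VR*, keep the reliable agents within an error ball for any number of Byzantine agents. However, their known consensus conditions concern a problem from which the attackers have been removed. This paper asks when the reliable agents actually agree under attack. We show that the answer is governed by a cut inequality that involves the condition number $\kappa$ but not the penalty parameter. For the Euclidean penalty, the threshold is determined exactly on every network for quadratic problems in every dimension and for all scalar composite problems. For general composite problems it is determined within a factor $\sqrt2$. Above the threshold, a large enough penalty drives the mean-square consensus error to zero at rate $\mathcal O(1/k)$ under every attack. Below it, an explicit attack defeats every penalty, even when all local objectives share their minimizer. Consequently, the critical fraction of Byzantine agents on large complete networks is exactly $1/(\kappa+2)$. Moreover, a single Byzantine link can overpower order $\sqrt\kappa$ reliable links in dimension two, which is impossible in dimension one.

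## I. Introduction

### A. Literature Review

Decentralized optimization requires agents to reach a model that is both accurate and common to all. Byzantine agents [2], which send arbitrary messages, threaten both goals.

One line of defense filters or clips messages. Sundaram and Gharesifard [3] give graph conditions for consensus of scalar filtering dynamics, and He et al. [4] analyze clipped gossip. Gaucher et al. [5] compare the algebraic connectivity $\lambda_2$ of the reliable network with a bound $b$ on the number of Byzantine neighbors. For averaging, they show that no guarantee in these terms is possible if $\lambda_2\le2b$, and they give a practical rule for $\lambda_2>4b$. Their optimization guarantee assumes uniformly bounded gradient heterogeneity. Allouah et al. [6] show, in the server setting, that heterogeneity growing away from the optimum lowers the tolerable fraction of attackers. A sufficient fraction depending on a condition number appears in [7] for complete networks.

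A second line penalizes the norms of differences between neighbors. Ben-Ameur et al. [8] characterize by cuts when this penalty is exact for scalar problems without attackers. They also prove consensus for scalar averaging when stubborn attackers hold one common value and are adjacent to every reliable agent. The approach is extended to federated learning in [9], to decentralized stochastic optimization in [10], and to composite problems with variance reduction by Hu et al. [1], [11]. In control theory, related discontinuous couplings are known to enforce agreement under connectivity or cut-density conditions when the perturbations are bounded in advance [12], [13].

### B. Motivations

The resilient consensus condition of *Prox-DBRO-VR* [1, Theorem 1] requires a large enough penalty parameter $\phi$, and no Byzantine agent enters it. The convergence theorems in [1], [10] do include attacks, but they only place the iterates in an error ball. It is therefore natural to ask:

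*On which networks does some penalty parameter make the reliable agents agree under every attack?*

Increasing $\phi$ does not settle the question, since it strengthens Byzantine and reliable links alike. Nor can gradient heterogeneity be treated as a fixed perturbation. The attackers can drag the network a distance proportional to $\phi$, so the disagreement among local gradients also grows with $\phi$. The main task is to measure this indirect effect, which we call *leverage*.

### C. Contributions

1. We give a sufficient and a necessary cut condition for consensus of the unmodified *Prox-DBRO-SAGA* and *Prox-DBRO-LSVRG* algorithms (Theorems 1 and 2). For the Euclidean penalty, the two thresholds coincide for quadratic problems and for scalar composite problems, and otherwise differ by at most $\sqrt2$. No bounded-heterogeneity assumption is made. To our knowledge, no such characterization was known for norm-penalized methods under general attacks.
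2. For all composite problems, $\lambda_2>(\kappa+1)b$ suffices with the Euclidean penalty, and the constant $\kappa+1$ is optimal (Corollary 1). For the $a$-norm penalty with $1\le a<2$ in dimension $n\ge2$, the leverage is multiplied by a factor of exact order $n^{1/a-1/2}$.
3. Under the sufficient condition, we obtain the exact worst-case radius of the error ball. For one Byzantine link and the Euclidean penalty, the squared error bound of [1] improves by a factor exceeding $4n$ times the number of reliable agents.

### D. Organization

Section II states the problem. Section III recalls the algorithms and introduces the leverage. Section IV presents the results, Section V evaluates them on examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Basic Notation

The reliable agents form a set $\mathcal R$ of size $N\ge2$. Agent $i$ has reliable neighbors $\mathcal R_i$ and Byzantine neighbors $\mathcal B_i$. A *cut* is a set $S\subset\mathcal R$ with $1\le|S|\le N/2$. A bar denotes the average over $\mathcal R$.

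**Table I. Basic notation.**

| Symbol | Definition |
|---|---|
| $b_i$, $B$ | $b_i=\lvert\mathcal B_i\rvert$ and $B=\sum_i b_i\ge1$, the number of Byzantine links |
| $\theta$, $\theta'$ | $\theta=\lvert S\rvert/N$ and $\theta'=1-\theta$ |
| $e(S)$ | number of reliable edges leaving $S$ |
| $[c]_S$ | $\theta'\sum_{i\in S}c_i+\theta\sum_{i\notin S}c_i$ for scalars $(c_i)_{i\in\mathcal R}$ |
| $\lVert\cdot\rVert$ | Euclidean norm |
| $a$, $a^*$, $\nu$ | $1\le a\le2$, $1/a+1/a^*=1$, $\nu=n^{1/a-1/2}$ |
| $\mathrm{TV}(d)$ | sum of $\lVert d_i-d_j\rVert_a$ over reliable edges |
| $\mathbf{prox}_{\alpha,g}\{v\}$ | $\arg\min_y\{g(y)+\lVert y-v\rVert^2/(2\alpha)\}$ |

For $v\in\mathbb R^n$ we have $\|v\|_{a^*}\le\|v\|\le\nu\|v\|_{a^*}$.

### B. Problem Statement

The reliable agents seek
$$\tilde x^*=\arg\min_{\tilde x\in\mathbb R^n}\sum_{i\in\mathcal R}\big(f_i(\tilde x)+g(\tilde x)\big),\qquad f_i=\frac1{q_i}\sum_{l=1}^{q_i}f_i^l .$$

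**Assumption 1 (Convexity and smoothness).** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, each $\nabla f_i^l$ is Lipschitz, and $g:\mathbb R^n\to\mathbb R$ is convex.

**Assumption 2 (Network connectivity).** The reliable network is fixed, undirected, and connected.

Both follow from the assumptions of [1]. We write
$$\kappa=L/\mu,\qquad \omega=\kappa-1,\qquad \psi_i=\nabla f_i(\tilde x^*)-\nabla\bar f(\tilde x^*),\qquad h_i=\|\psi_i\|_{a^*}.$$
A problem is called *quadratic* if every $f_i$ is quadratic and $g=0$.

## III. Algorithms and Attack Mechanism

### A. *Prox-DBRO-SAGA* and *Prox-DBRO-LSVRG*

Let $\sigma$ be the usual subgradient of the $a$-norm: $\sigma(0)=0$, and otherwise $[\sigma(v)]_s=\operatorname{sgn}(v_s)(|v_s|/\|v\|_a)^{a-1}$. It is odd and satisfies $\|\sigma(v)\|_{a^*}\le1$ and $\langle\sigma(v),v\rangle=\|v\|_a$. The algorithms of [1] are
$$x_{i,k+1}=\mathbf{prox}_{\alpha_k,g}\{x_{i,k}-\alpha_k(r_{i,k}+\chi_{i,k}-u_{i,k})\},\tag{1}$$
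where
$$\chi_{i,k}=\phi\sum_{j\in\mathcal R_i}\sigma(x_{i,k}-x_{j,k}),\qquad u_{i,k}=\phi\sum_{j\in\mathcal B_i}\sigma(z_{ij,k}-x_{i,k}).$$
Here $\phi>0$, and $z_{ij,k}$ is the message sent by Byzantine agent $j$. With a fresh uniform index $s$, the gradient estimator is
$$r_{i,k}=\nabla f_i^s(x_{i,k})-\nabla f_i^s(w_{i,k}^s)+\frac1{q_i}\sum_l\nabla f_i^l(w_{i,k}^l),\qquad w^l_{i,0}=x_{i,0}.$$
*SAGA* then replaces the stored point $w^s_{i,k}$ by $x_{i,k}$. *LSVRG* replaces all stored points by $x_{i,k}$ with a fixed probability. The messages at iteration $k$ may depend on all data, states, and random draws up to and including iteration $k$.

### B. The Leverage of an Attack

Suppose the objectives are quadratic forms, with Hessian $H$ on $S$ and $H'$ elsewhere. Let every Byzantine link push with the same force $\phi v$. If the reliable agents stay together, they settle at $(\phi B/N)\bar H^{-1}v$, where $\bar H=\theta H+\theta'H'$. Their gradients then load the cut with the force $\phi BTv$, where
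$$T=\theta\theta'(H-H')\bar H^{-1}.\tag{2}$$
If $H$ and $H'$ commute, then $\|T\|<1$. Otherwise $\|T\|$ can be of order $\sqrt\kappa$. The extremal values in dimension one and in higher dimensions turn out to be
$$\Lambda_1(\theta)=\frac{(\kappa-1)\theta\theta'}{1+(\kappa-1)\theta},\qquad
\Lambda_2(\theta)=\begin{cases}\Lambda_1(\theta),&\theta\le\frac1{\kappa+1},\\[4pt] \dfrac{\kappa-1}{2\sqrt\kappa}\sqrt{\theta\theta'},&\frac1{\kappa+1}\le\theta\le\frac12.\end{cases}$$
The factor $(\kappa-1)/(2\sqrt\kappa)$ is familiar from the Kantorovich inequality. A consensus theorem must also control time-varying attacks, nonquadratic objectives, and splits into more than two groups.

### C. A Virtual Agent

We compare (1) with a single agent that knows the whole objective and receives the average attack:
$$y_0=\tilde x^*,\qquad y_{k+1}=\mathbf{prox}_{\alpha_k,\bar f+g}\{y_k+\alpha_k\bar u_k\}.\tag{3}$$
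This sequence is used only in the analysis and need not converge. The comparison is in the spirit of the virtual systems of contraction theory [14].

## IV. Consensus Analysis

### A. Auxiliary Results

In the lemmas and the Appendix we normalize
$$\mu=1,\qquad \tilde x^*=0,\qquad f_i(0)=g(0)=0,\qquad \nabla f_i(0)=\psi_i,\qquad g\ge0 .$$
To do so, translate the variable, divide $f_i^l,g,\phi$ by $\mu$, and multiply $\alpha_k$ by $\mu$. Then move the linear function $\langle\nabla\bar f(0),\cdot\rangle$ from each $f_i^l$ to $g$, and subtract constants. These operations preserve (1) and (3).

Put
$$U=\nu\phi B/N,\qquad W(y)=\bar f(y)+g(y)-\tfrac12\|y\|^2 .$$
Then $\|\bar u_k\|\le U$, and $W$ is convex and nonnegative with $W(0)=0$. Every $\zeta\in\partial W(y)$ satisfies
$$\langle\zeta,y\rangle\ge\eta W(y),\tag{4}$$
with $\eta=1$ in general and $\eta=2$ for quadratic problems.

The first lemma is a weighted form of the standard co-area argument, which is also used in [8].

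**Lemma 1 (Cut inequality).** If $c_i\ge0$ and $[c]_S\le\phi\,e(S)$ for every cut, then for all $d_i\in\mathbb R^n$,
$$\sum_ic_i\|d_i-\bar d\|_a\le\phi\,\mathrm{TV}(d).$$

*Proof.* See Appendix A.

**Lemma 2 (Confinement).** For every attack, all step-sizes, and all $k$,
$$\eta W(y_k)+\big(\|y_k\|-U/2\big)_+^2\le U^2/4 .$$
In particular, $\|y_k\|\le U$. If $n=1$, then also $|\nabla\bar f(y_k)|\le U$.

*Proof.* See Appendix B.

The next lemma measures each gradient against a reference curvature. Choosing the harmonic mean of $\mu$ and $L$ as the reference gives the sharp value on all cuts simultaneously.

**Lemma 3 (Leverage bound).** Let $c_i=\big\|\nabla f_i(y_k)-\psi_i-\frac{2\kappa}{\kappa+1}y_k\big\|$. For every cut,
$$[c]_S\le NU\min\{\sqrt2\,\Lambda_2(\theta),\ \omega\theta\theta'\}.$$
For quadratic problems, $[c]_S\le NU\Lambda_2(\theta)$.

*Proof.* See Appendix C.

### B. Main Results

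**Theorem 1 (Consensus under every attack).** Suppose that Assumptions 1 and 2 hold. Let $\Lambda^+$ be any applicable one of the following:

- (a) $\Lambda^+=\nu\min\{\sqrt2\,\Lambda_2,\ (\kappa-1)\theta\theta'\}$, for an arbitrary problem;
- (b) $\Lambda^+=\nu\Lambda_2$, for a quadratic problem;
- (c) $\Lambda^+=\Lambda_1$, for an arbitrary problem with $n=1$.

Suppose that
$$e(S)>[b]_S+B\Lambda^+(\theta)\quad\text{for every cut }S,\tag{5}$$
and choose $\phi>0$ with
$$\phi\ge\max_S\frac{[h]_S}{e(S)-[b]_S-B\Lambda^+(\theta)}.\tag{6}$$
If $\alpha_k=A/(k+\xi)$ with $A>1/\mu$ and $\xi>0$, then both algorithms satisfy, uniformly over all attacks,
$$\mathbb E\sum_i\|x_{i,k}-y_k\|^2=\mathcal O(1/k),\qquad \|y_k-\tilde x^*\|\le\frac{\nu\phi B}{\mu N}.\tag{7}$$
Hence the consensus error $\mathbb E\sum_i\|x_{i,k}-\bar x_k\|^2$ is $\mathcal O(1/k)$. For a sufficiently small constant step-size $\alpha$, the same holds with $\mathcal O((1-\mu\alpha)^k+\alpha)$ in place of $\mathcal O(1/k)$.

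*Proof.* See Appendix D.

**Theorem 2 (Failure of every penalty parameter).** Let
$$\Lambda^-=\begin{cases}\Lambda_1,&n=1,\\ \Lambda_2,&n\ge2,\ a=2,\\ \nu\Lambda_2/\sqrt8,&n\ge2,\ 1\le a<2.\end{cases}$$
Suppose that
$$e(S)<[b]_S+B\Lambda^-(\theta)\quad\text{for some cut }S.\tag{8}$$
Then there are a quadratic problem satisfying Assumption 1, with every $f_i$ minimized at $0$, and a constant $c_0>0$ with the following property. For every $\phi>0$, every initialization, and all step-sizes with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, some attack forces
$$\limsup_{k\to\infty}\max_i\|x_{i,k}-\bar x_k\|\ge c_0\phi .$$

*Proof.* See Appendix E.

**Remark 1.** Let $a=2$ and $n\ge2$. Apart from the case of equality, every quadratic problem admits a penalty enforcing consensus under all attacks if and only if every cut satisfies
$$e(S)>(1-\theta)\sum_{i\in S}b_i+\theta\sum_{i\notin S}b_i+B\Lambda_2(\theta).$$
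The first two terms measure the direct pull of the attackers on the two sides, and the third is the leverage. For $n=1$, the same equivalence holds with $\Lambda_1$ for all composite problems. The problem in Theorem 2 meets the condition of [1, Theorem 1] for every $\phi>0$, so that condition does not imply consensus under attack.

**Remark 2.** By (7), the limiting total squared error is at most $\nu^2\phi^2B^2/(\mu^2N)$. The bound in [1, Theorem 3] is $4n\phi^2\sum_ib_i^2/\gamma^2$, with $\gamma=\mu L/(\mu+L)<\mu$. The radius in (7) is attained. Indeed, take $f_i=\frac\mu2\|\cdot\|^2$, $q_i=1$, $g=0$, and $z_{ij,k}=x_{i,k}+1_n$, where $1_n$ is the all-one vector. Averaging (1) gives $\bar x_k\to\phi B\sigma(1_n)/(\mu N)$, and $\|\sigma(1_n)\|=\nu$.

**Corollary 1 (Critical proportion of Byzantine agents).** Let $a=2$ and $b_i\le b$ for all $i$. If $\lambda_2>(\kappa+1)b$, then (5) holds for every composite problem. The constant $\kappa+1$ cannot be reduced. On complete networks of growing size, the critical fraction of Byzantine agents is $1/(\kappa+2)$.

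*Proof.* The Rayleigh quotient of $\mathbf 1_S-\theta$ gives $e(S)\ge\lambda_2N\theta\theta'$. Also $[b]_S\le2bN\theta\theta'$ and $B\le bN$. Thus (5) holds in case (a).

On a complete network with $b$ Byzantine agents, $\lambda_2=N$. If $N\ge\kappa+1$, a singleton cut satisfies (8) whenever
$$N<b\Big(2+\frac{(\kappa-1)N}{N+\kappa-1}\Big).$$
The bracket tends to $\kappa+1$ as $N\to\infty$. Finally, $N=(\kappa+1)b$ corresponds to $b/(N+b)=1/(\kappa+2)$. ∎

**Corollary 2 (One Byzantine link).** Let $a=2$ and $B=1$. If $n=1$, every 2-edge-connected reliable network satisfies (5) for every $\kappa$. If $n\ge2$, every reliable network satisfies (8) once $\kappa$ is large enough. In particular, (8) holds if some cut with $|S|=N/2$ has
$$e(S)<\frac12+\frac{\kappa-1}{4\sqrt\kappa}.$$

*Proof.* We have $[b]_S<1$ and $\Lambda_1<1$, whereas $\Lambda_2(\theta)\to\infty$ as $\kappa\to\infty$ for fixed $\theta$. The last claim is (8) at $\theta=1/2$. ∎

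**Remark 3.** At $\kappa=1$, Corollary 1 gives the values $1/3$ and $\lambda_2=2b$, which arise under different criteria in [2] and [5]. Theorem 2 concerns the update (1) only. It is not an impossibility result for all algorithms.

## V. Numerical Examples

The following values are evaluations of the theorems, not simulations. Consider a complete network with $N=100$ reliable agents and $b$ Byzantine agents. Since $\Lambda_2(\theta)/(\theta\theta')$ is nonincreasing, singleton cuts are decisive. For $a=2$, Table II gives the exact tolerance for the entire composite class.

**Table II. Tolerated number of Byzantine agents.**

| $\kappa$ | Theorem 1(a) applies if | Theorem 2 applies if | Largest tolerated $b$ |
|---|---|---|---|
| 2 | $b\le33.33$ | $b\ge33.45$ | 33 |
| 10 | $b\le9.09$ | $b\ge9.75$ | 9 |
| 50 | $b\le2.06$ | $b\ge2.87$ | 2 |

The sign penalty $a=1$ is much more fragile. For $\kappa=10$ and $n=7840$, the size of the MNIST soft-max model, (8) already holds with $b=1$.

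## VI. Conclusion

This paper determined when norm-penalized decentralized optimization maintains consensus under Byzantine attacks. Every cut must withstand both the direct pull of the attackers and their leverage through the local objectives, and no penalty parameter compensates for a cut that is too weak. For the Euclidean penalty, the threshold is exact for quadratic problems, for scalar composite problems, and asymptotically for all composite problems on complete networks. For general composite problems on general networks, the best multiplier of $\Lambda_2$ lies in $[1,\sqrt2]$ and is not determined here. The case of equality and penalties with $a>2$ are also left open.

## Appendix

### A. Proof of Lemma 1

First let $n=1$ and $S_t=\{i:d_i>t\}$. Integrating over $\min_id_i\le t<\max_id_i$ gives
$$d_i-\bar d=\int\Big(\mathbf 1_{S_t}(i)-\frac{|S_t|}N\Big)dt,\qquad \mathrm{TV}(d)=\int e(S_t)\,dt.\tag{9}$$
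For a cut, $\sum_ic_i\big|\mathbf 1_S(i)-|S|/N\big|=[c]_S$. Both this sum and $e(S)$ are invariant under complementation. The claim follows from (9) and the triangle inequality.

For general $n$, the space $(\mathbb R^n,\|\cdot\|_a)$ with $1\le a\le2$ embeds linearly and isometrically into $L_1$ [15]. Apply the scalar inequality pointwise to the images of the $d_i$, and integrate. ∎

### B. Proof of Lemma 2

The function $V(y)=\eta W(y)+(\|y\|-U/2)_+^2$ is convex, and $V(y_0)=0$. It suffices to show that $V(y_{k+1})>U^2/4$ implies $V(y_{k+1})<V(y_k)$.

Suppose that $V(y)>U^2/4$ for $y=y_{k+1}$, so that $r:=\|y\|>0$. By (3), there is $\zeta\in\partial W(y)$ with
$$y-y_k=\alpha_k(\bar u_k-y-\zeta).$$
Set
$$\beta=(2r-U)_+/\eta,\qquad v=\zeta+\beta y/r,\qquad t=\langle v,y/r\rangle .$$
Then $\eta v\in\partial V(y)$, and (4) gives $t\ge\eta W(y)/r+\beta$. Since $y+\zeta=v+(r-\beta)y/r$, convexity yields
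$$\frac{V(y)-V(y_k)}{\eta\alpha_k}\le U\|v\|-\|v\|^2-(r-\beta)t.\tag{10}$$

If $r\le U/2$, then $\beta=0$ and $rt\ge\eta W(y)>U^2/4$. Hence the right-hand side of (10) is negative.

If $r>U/2$, then $\eta W(y)>r(U-r)$. Therefore $t>U-r+\beta\ge U/2$, where the last step uses $\eta\le2$. As $\|v\|\ge t$ and $s\mapsto Us-s^2$ decreases for $s\ge U/2$, the right-hand side of (10) is at most $t(U-t-r+\beta)<0$. This proves the first claim.

Now let $n=1$ and suppose that $\nabla\bar f(y_{k+1})>U$. Then $y_{k+1}>0$, so all subgradients of $g$ at $y_{k+1}$ are nonnegative. By (3), $y_{k+1}<y_k$, and thus $\nabla\bar f(y_k)>U$. Induction from $\nabla\bar f(y_0)=0$ excludes this. The lower bound is symmetric. ∎

### C. Proof of Lemma 3

If $\kappa=1$, all $c_i$ vanish. Let $\kappa>1$, and put
$$y=y_k,\qquad \rho=\max\{\|y\|,U/2\},\qquad \delta=\frac{\omega}{\kappa+1},\qquad p_i=\nabla f_i(y)-\psi_i-y .$$
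Then $c_i=\|p_i-\delta y\|$, and Lemma 2 reads $\eta W(y)\le\rho(U-\rho)$.

The function $\tilde f_i=f_i-\langle\psi_i,\cdot\rangle-\frac12\|\cdot\|^2$ is convex and $\omega$-smooth, with minimum value $0$ at the origin. The standard inequalities for such functions [16, Theorem 2.1.5] give
$$\|p_i\|^2\le\omega\langle p_i,y\rangle,\qquad \|p_i\|^2\le2\omega\tilde f_i(y).\tag{11}$$
Since $1-2\delta/\omega=\delta$, the first inequality implies
$$c_i^2\le\delta\|p_i\|^2+\delta^2\rho^2=\delta^2\rho^2m_i^2,\qquad m_i:=\Big(1+\frac{\|p_i\|^2}{\delta\rho^2}\Big)^{1/2}.$$
It also gives $\|p_i\|\le\omega\rho$, so $1\le m_i\le\kappa$.

Let $m,m'\in[1,\kappa]$ be the root mean squares of the $m_i$ on $S$ and on its complement, and let $M=\theta m^2+\theta'm'^2$. The average of the $\tilde f_i$ equals $W-g\le W$. The Cauchy–Schwarz inequality and the second part of (11) therefore give
$$[c]_S\le N\theta\theta'\delta\rho\,(m+m'),\qquad M\le1+\frac2\eta(\kappa+1)\Big(\frac U\rho-1\Big).\tag{12}$$

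**Part I: A scalar inequality.** We claim that for all $m,m'\in[1,\kappa]$,
$$\frac{\omega\theta\theta'(m+m')}{\kappa+\theta m^2+\theta'm'^2}\le\Lambda_2(\theta).\tag{13}$$
The bounds $\sqrt{\theta\theta'}(m+m')\le\sqrt M$ and $\kappa+M\ge2\sqrt{\kappa M}$ settle the case $\theta\ge1/(\kappa+1)$.

In the other case, $\theta\kappa\le\theta'$. Consider
$$Q(m,m')=\kappa+\theta m^2+\theta'm'^2-(\theta\kappa+\theta')(m+m').$$
On $[1,\kappa]^2$ we have $\partial_mQ\le\theta\kappa-\theta'\le0$ and $\partial_{m'}Q\ge\theta'-\theta\kappa\ge0$. Hence $Q\ge Q(\kappa,1)=0$. Since $\theta\kappa+\theta'=1+\omega\theta$, this proves (13).

**Part II: Quadratic problems.** For $\eta=2$, (12) gives $\delta\rho\le\omega U/(\kappa+M)$. Combining this with (12) and (13) yields $[c]_S\le NU\Lambda_2(\theta)$.

**Part III: General problems.** For $\eta=1$, (12) gives
$$[c]_S\le NU\omega\theta\theta'\,\frac{2(m+m')}{2\kappa+1+M}.$$
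The fraction is at most $1$, because $2\max\{m,m'\}\le2\kappa$ and $2\min\{m,m'\}\le1+M$.

For the remaining bound, apply (13) to $\tilde m=\sqrt{(m^2+1)/2}$ and $\tilde m'=\sqrt{(m'^2+1)/2}$, which lie in $[1,\kappa]$. They satisfy
$$m+m'\le\sqrt2(\tilde m+\tilde m'),\qquad 2\kappa+1+M=2(\kappa+\theta\tilde m^2+\theta'\tilde m'^2).$$
Thus $[c]_S\le\sqrt2\,NU\Lambda_2(\theta)$. ∎

### D. Proof of Theorem 1

The bound on $y_k$ in (7) follows from Lemma 2.

**Part I: The penalty dominates the disagreement.** We show that on every sample path, for all $k$ and all $d$,
$$\Big|\sum_i\langle d_i-\bar d,\ \nabla f_i(y_k)-u_{i,k}\rangle\Big|\le\phi\,\mathrm{TV}(d).\tag{14}$$

In cases (a) and (b), subtract $\frac{2\kappa}{\kappa+1}y_k$ from each second argument, which leaves the sum unchanged. By Hölder's inequality, the left-hand side is at most
$$\sum_i(h_i+c_i+\phi b_i)\|d_i-\bar d\|_a,$$
with $c_i$ as in Lemma 3. That lemma and (6) give
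$$[h+c+\phi b]_S\le[h]_S+\phi B\Lambda^+(\theta)+\phi[b]_S\le\phi\,e(S).$$
Lemma 1 now proves (14).

In case (c), by (9) it suffices to take $d=\mathbf 1_S$ for a cut $S$. Write $\nabla f_i(y_k)=\psi_i+t_iy_k$ with $t_i\in[1,\kappa]$. Let $t$ and $t'$ be the averages of the $t_i$ on $S$ and on its complement. Lemma 2 gives $(\theta t+\theta't')|y_k|\le U$, so the left-hand side of (14) is at most
$$[h]_S+\phi[b]_S+\phi B\theta\theta'\frac{|t-t'|}{\theta t+\theta't'}.$$
The fraction is at most $\omega/(1+\omega\theta)$ if $t\ge t'$, and at most $\omega/(1+\omega\theta')$ otherwise. Since $\theta\le\theta'$, condition (6) gives (14).

**Part II: Tracking the virtual agent.** Below, $C$ denotes constants independent of $k$ and of the attack. For a constant step-size $\alpha\le1$, they are also independent of $\alpha$.

The subgradients of $\bar f+g$ are bounded on the ball of radius $U$, so $\|y_{k+1}-y_k\|\le C\alpha_k$. Moreover, (3) can be written as
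$$y_{k+1}=\mathbf{prox}_{\alpha_k,g}\{y_k+\alpha_k(\bar u_k-\nabla\bar f(y_{k+1}))\}.$$
Set $d_{i,k}=x_{i,k}-y_k$ and $D_k=\mathbb E\sum_i\|d_{i,k}\|^2$. Non-expansiveness of the proximal operator gives $\|d_{i,k+1}\|\le\|d_{i,k}-\alpha_k\Delta_{i,k}\|$, where
$$\begin{aligned}\Delta_{i,k}={}&\big[r_{i,k}-\nabla f_i(x_{i,k})\big]+\big[\nabla f_i(x_{i,k})-\nabla f_i(y_k)\big]\\
&+\big[\chi_{i,k}+\nabla f_i(y_k)-u_{i,k}-\nabla\bar f(y_k)+\bar u_k\big]+\big[\nabla\bar f(y_k)-\nabla\bar f(y_{k+1})\big].\end{aligned}$$
Pair each bracket with $d_{i,k}$, sum over $i$, and take expectations.

- The first contributes $0$, because $d_k$ is determined before the draws of iteration $k$.
- The second contributes at least $D_k$, by strong convexity.
- The third is nonnegative on every path, by (14) and the identity $\sum_i\langle d_{i,k},\chi_{i,k}\rangle=\phi\,\mathrm{TV}(d_k)$.
- The fourth contributes at least $-D_k/2-C\alpha_k^2$, by Young's inequality.

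For both estimators, $\mathbb E\|w^l_{i,k+1}\|^2$ is a convex combination of $\mathbb E\|w^l_{i,k}\|^2$ and $\mathbb E\|x_{i,k}\|^2$. The component gradients are Lipschitz, and $y_k,\chi_{i,k},u_{i,k}$ are bounded. Hence $\mathbb E\sum_i\|\Delta_{i,k}\|^2\le C(1+\max_{j\le k}D_j)$, and
$$D_{k+1}\le(1-\alpha_k)D_k+C\alpha_k^2\Big(1+\max_{j\le k}D_j\Big).\tag{15}$$

For the decaying step-size, $1+\max_{j\le k}D_j$ grows by a factor of at most $1+C\alpha_k^2$ per iteration, so it is bounded. Therefore, for some constant $C'$,
$$D_{k+1}\le\Big(1-\frac A{k+\xi}\Big)D_k+\frac{C'}{(k+\xi)^2},$$
where $A>1$ after normalization. Fix $k_0$ with $k_0+\xi\ge A$, and let $K=\max\{C'/(A-1),(k_0+\xi)D_{k_0}\}$. Induction gives $D_k\le K/(k+\xi)$ for all $k\ge k_0$.

For a constant step-size $\alpha\le\min\{1,1/(2C)\}$, induction in (15) gives $D_k\le\max\{1,D_0\}$. It follows that $D_k\le(1-\alpha)^kD_0+2C\alpha\max\{1,D_0\}$.

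Finally, $\sum_i\|x_{i,k}-\bar x_k\|^2\le\sum_i\|x_{i,k}-y_k\|^2$, which bounds the consensus error. ∎

### E. Proof of Theorem 2

Take $g=0$, $q_i=1$, and $f_i(x)=\frac12x^\top H_ix$, with $H_i=H$ on $S$ and $H_i=H'$ elsewhere. Both estimators then equal $H_ix_{i,k}$.

**Part I: The objectives.** We construct $H,H'$ with spectra in $[1,\kappa]$ and vectors $v_1,v_2$ such that the matrix $T$ in (2) satisfies
$$\|v_2\|_a=1,\qquad \langle v_2,T\sigma(v_1)\rangle\ge\Lambda^-(\theta).\tag{16}$$
For $n=1$, take $H=\kappa$, $H'=1$, and $v_1=v_2=1$.

For $n\ge2$, we work in a plane and let both Hessians be the identity on its orthogonal complement. Put $t=\min\{\theta,1/(\kappa+1)\}$. Choose $\beta\in(0,\pi/2]$ with $\theta\theta'\sin^2\beta=t(1-t)$. Let $P,P'$ be the orthogonal projections onto two lines at angle $\beta$, and set
$$H=I+\omega P,\qquad H'=I+\omega P'.$$
On the plane, $\theta P+\theta'P'$ has trace $1$ and determinant $t(1-t)$. The smaller eigenvalue of $\bar H$ is therefore $1+\omega t$. Also, $P-P'$ is $\sin\beta$ times a reflection. Thus, on the plane, $\det T\le0$ and
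$$\|T\|=\frac{\omega\theta\theta'\sin\beta}{1+\omega t}=\frac{\omega\sqrt{\theta\theta'\,t(1-t)}}{1+\omega t}=\Lambda_2(\theta).$$
For $a=2$, the leading right and left unit singular vectors of $T$ give (16).

For $a<2$, write $T=s_1O_1+s_2O_2$ on the plane, where $O_1$ is a rotation, $O_2$ is a reflection, and $s_1,s_2\ge0$. Since $\det T=s_1^2-s_2^2\le0$, we have $s_2\ge\|T\|/2$. As an orthonormal frame $(e_1,e_2)$ rotates, $\langle e_2,O_1e_1\rangle$ stays constant while $\langle e_2,O_2e_1\rangle$ covers $[-1,1]$. After possibly reversing $e_2$, some frame therefore has $\langle e_2,Te_1\rangle\ge\|T\|/2$.

Place the plane in $\mathbb R^n$ so that $e_1=1_n/\sqrt n$ and $e_2=(1,-1,0,\dots,0)^\top/\sqrt2$. Then $\sigma(e_1)=\nu e_1$ and $\|e_2\|_a\le\sqrt2$. The vectors $v_1=e_1$ and $v_2=e_2/\|e_2\|_a$ satisfy (16).

**Part II: The attack.** Let $\Gamma=[b]_S+B\Lambda^-(\theta)-e(S)>0$, and let $\tau\in(0,1]$ be chosen below. The *duration* of a block of iterations is the sum of its step-sizes. The attack alternates two phases.

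- The $J$-th *loading phase* has duration at least $J$. All messages to agent $i$ equal $x_{i,k}+v_1$.
- The following *splitting phase* is the shortest block of duration at least $\tau$. The messages equal $x_{i,k}-v_2$ for $i\in S$ and $x_{i,k}+v_2$ otherwise.

Let $\epsilon=\limsup_k\max_i\|x_{i,k}-\bar x_k\|$. We may assume that $\epsilon$ is finite. Below, $C$ depends only on $N,B,n,a,\kappa$, and $o(1)$ refers to $J\to\infty$.

Since $\sum_i\chi_{i,k}=0$, averaging (1) gives
$$\bar x_{k+1}=(I-\alpha_k\bar H)\bar x_k+\alpha_k(\bar u_k+\varepsilon_k),\qquad \limsup_k\|\varepsilon_k\|\le\kappa\epsilon .$$
Eventually $\|I-\alpha_k\bar H\|\le1-\alpha_k$, so $\limsup_k\|\bar x_k\|\le U+\kappa\epsilon$. By the same contraction, at the end of the $J$-th loading phase $\bar x_k$ lies within $\kappa\epsilon+o(1)$ of
$$x^\circ=(\phi B/N)\bar H^{-1}\sigma(v_1).$$
The next phase has duration $\tau+o(1)$. Throughout it, therefore,
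$$\max_i\|x_{i,k}-x^\circ\|\le C(\epsilon+\tau\phi)+o(1).\tag{17}$$

Define $Y_k=\sum_i(\mathbf 1_S(i)-\theta)\langle v_2,x_{i,k}\rangle$. Since $\|v_2\|\le1$, we have $\limsup_k|Y_k|\le N\epsilon$. During a splitting phase,
$$\begin{aligned}\frac{Y_k-Y_{k+1}}{\alpha_k}&=\sum_i(\mathbf 1_S(i)-\theta)\langle v_2,\ H_ix_{i,k}+\chi_{i,k}-u_{i,k}\rangle\\
&\ge\phi B\langle v_2,T\sigma(v_1)\rangle-\phi\,e(S)+\phi[b]_S-C(\epsilon+\tau\phi)-o(1)\\
&\ge\phi\Gamma-C(\epsilon+\tau\phi)-o(1).\end{aligned}$$
The first inequality uses (17), the identity $\sum_i(\mathbf 1_S(i)-\theta)H_i=N\theta\theta'(H-H')$, and the cancellation of all reliable edges not crossing the cut. The second uses (16).

Choose $\tau=\min\{1,\Gamma/(4C)\}$. If $\epsilon<\phi\Gamma/(4C)$, then $Y_k$ falls by at least $\tau\phi\Gamma/2-o(1)$ in the $J$-th splitting phase, which forces $2N\epsilon\ge\tau\phi\Gamma/2$. In all cases,
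$$\epsilon\ge\phi\,\min\Big\{\frac{\Gamma}{4C},\frac{\tau\Gamma}{4N}\Big\}.$$
∎

## References

[1] J. Hu, G. Chen, H. Li, X. Guo, L. Ran, and T. Huang, "Prox-DBRO-VR: A unified analysis on Byzantine-resilient decentralized stochastic composite optimization with variance reduction," *IEEE Trans. Syst., Man, Cybern., Syst.*, 2025, arXiv:2305.08051.

[2] L. Lamport, R. Shostak, and M. Pease, "The Byzantine generals problem," *ACM Trans. Program. Lang. Syst.*, 1982.

[3] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Trans. Autom. Control*, 2019.

[4] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545.

[5] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," in *Proc. ICML*, 2025.

[6] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," in *Proc. NeurIPS*, 2023.

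[7] N. Gupta, T. T. Doan, and N. H. Vaidya, "Byzantine fault-tolerance in decentralized optimization under minimal redundancy," arXiv:2009.14763.

[8] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264.

[9] L. Li, W. Xu, T. Chen, G. B. Giannakis, and Q. Ling, "RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets," in *Proc. AAAI*, 2019.

[10] J. Peng, W. Li, and Q. Ling, "Byzantine-robust decentralized stochastic optimization over static and time-varying networks," *Signal Process.*, 2021.

[11] J. Hu, G. Chen, H. Li, T. Han, and T. Huang, "Resilient decentralized preconditioned stochastic proximal optimization with gradient sketching over time-varying networks," arXiv:2607.10791.

[12] M. Franceschelli, A. Giua, and A. Pisano, "Finite-time consensus on the median value with robustness properties," *IEEE Trans. Autom. Control*, 2017.

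[13] M. Coraggio, P. DeLellis, and M. di Bernardo, "Convergence and synchronization in networks of piecewise-smooth systems via distributed discontinuous coupling," *Automatica*, 2021.

[14] W. Wang and J.-J. E. Slotine, "On partial contraction analysis for coupled nonlinear oscillators," *Biol. Cybern.*, 2005.

[15] J. Bretagnolle, D. Dacunha-Castelle, and J.-L. Krivine, "Lois stables et espaces $L^p$," *Ann. Inst. H. Poincaré B*, 1966.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
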